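# The Price of Confidence in Stochastic Multi-Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic convex program with $p$ nonsmooth terms can be solved by updating every term in every iteration or, with $\sqrt p$ times fewer updates, by sampling the terms. We ask how much of this saving survives when the probability of failure must be at most $\delta$. We determine the minimax rate up to absolute constants, for every $\delta\le e^{-3}$ and every budget of $N\gtrsim\log(2p)$ passes over the terms. The whole saving survives as long as $\log(1/\delta)\le\max\{\sqrt{pN},N\}$. Beyond this point the error grows linearly in $\log(1/\delta)$ (if $N<p$), then as its square root, and it reaches the deterministic rate at $\log(1/\delta)=pN$. The rate is attained by a new primal-dual method, which also uses an optimal number of stochastic gradients. The matching lower bound holds for all randomized algorithms.

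## 1 INTRODUCTION

We study the multi-composite convex minimization problem (MCMP)

$$\min_{x\in\mathbb R^d}\Big[P(x)\triangleq f(x)+g(x)+\sum_{i=1}^p h_i(A_ix)\Big].\tag{1}$$

All the functions are convex, closed and proper. The gradient of $f$ is $L$-Lipschitz and is available through a stochastic first-order oracle (SFO) with noise level $\sigma$ (see Assumption 1). The set $X\triangleq\mathbf{dom}\,g$ is compact, with diameter at most $D$. The operator $A_i$ has norm at most $B_i$, and $Y_i\triangleq\mathbf{dom}\,h_i^*$ has diameter at most $M_i$. We call $w_i\triangleq B_iM_i>0$ the *weight* of term $i$, and put $W\triangleq\sum_i w_i$.

A *visit* to term $i$ consists of one product with $A_i$, one proximal step for $h_i$, and one product with $A_i^T$. An algorithm may make at most $K$ SFO calls and at most $pN$ visits in every run. Thus $N$ counts passes over the terms.

Zhao, Haskell and Tan [1] solve Problem (1) by visiting every term once per SFO call, so that $N=K$. After rescaling each term so that $B_i=M_i$, their large-deviation bound on the primal-dual gap is

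$$O\Big(\frac{LD^2}{K^2}+\sigma D\sqrt{\frac{\log(1/\delta)}{K}}+\frac{WD}{N}\Big).\tag{2}$$

The last term is free of $\delta$ because the visits are deterministic. In expectation, random visits are known to reduce such a term by a factor $\sqrt p$. But they add a second source of failure, and, as [1] stresses, a user typically sees only one run. We therefore ask: *what is the best possible last term of (2) at a given failure probability?*

### 1.1 Saddle-Point Form

Let $S_i(x,y_i)\triangleq\langle A_ix,y_i\rangle-h_i^*(y_i)$ and $S(x,y)\triangleq f(x)+g(x)+\sum_iS_i(x,y_i)$. Our upper bounds concern the primal-dual gap

$$G(x,y)\triangleq P(x)-\inf_{u\in X}S(u,y).$$

Our lower bounds concern the smaller quantity $P(x)-\min P$. Hence both apply to either criterion.

### 1.2 Related Works

The closest work is that of Woodworth and Srebro [2], on sums of Lipschitz functions with proximal oracles. In our notation, they show that the optimal rate is $WD/N$ for deterministic methods and, after logarithmically many passes, $WD/(\sqrt pN)$ in expectation for randomized methods. These are the two endpoints of our question.

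Randomized methods for such sums include [3–7]. Their rates are stated in expectation. The generic route to high confidence is to make $\log(1/\delta)$ independent runs and select the best one, which multiplies the cost by $\log(1/\delta)$. This loses the entire saving once $\log(1/\delta)\ge\sqrt p$. We show that the saving is still intact at that point.

Large deviations caused by gradient noise have been studied for light tails [1, 8, 9] and for heavy tails [10–12]. We know of no earlier work that determines the optimal deviations caused by sampling the nonsmooth terms.

Separating the number of gradient calls from the work on a nonsmooth term is the idea of gradient sliding [13, 14]. Zhang and Jaillet [15] give a deterministic primal-dual method in which each dual block has its own update period.

### 1.3 Lower Bound and Optimality

Write $\ell\triangleq\log(1/\delta)$. We prove that the minimax error at failure probability $\delta$, given $L,\sigma,D,W$ and $p$, is of order

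$$\mathcal E(K,N,\ell)\triangleq\frac{LD^2}{K^2}+\sigma D\sqrt{\frac\ell K}+\frac{WD}{N}\,\Gamma(p,N,\ell),\tag{3}$$

where

$$\Gamma(p,N,\ell)\triangleq\frac1{\sqrt p}+\min\Big\{\frac{\ell}{p\sqrt N},\ \sqrt{\frac{\ell}{pN}},\ 1\Big\}.\tag{4}$$

The factor $\Gamma$ has four regimes. The second is empty when $N>p$.

| Range of $\ell$ | Order of $\Gamma$ |
|---|---|
| $\ell\le\max\{\sqrt{pN},N\}$ | $1/\sqrt p$ |
| $\sqrt{pN}\le\ell\le p$ | $\ell/(p\sqrt N)$ |
| $\max\{p,N\}\le\ell\le pN$ | $\sqrt{\ell/(pN)}$ |
| $\ell\ge pN$ | $1$ |

Equivalently, let $\chi\triangleq WD/\epsilon$, and suppose that $\chi\gtrsim\sqrt p\log(2p)$. Then the number of visits needed for accuracy $\epsilon$ is of order

$$\sqrt p\,\chi+\min\big\{p^{1/3}(\chi\ell)^{2/3},\ (p\chi)^{2/3}\ell^{1/3},\ p\chi\big\}.$$

### 1.4 Main Contributions

First, we give an algorithm that attains (3) for arbitrary $K$ and $N\gtrsim\log(2p)$ (Theorem 1). It combines random visits with visits triggered by the movement of the primal iterate.

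Second, we prove that no randomized algorithm improves on (3) (Theorem 2). In particular, for large $p$ the last term of (2) is optimal only when $\delta$ is exponentially small in the total number of visits.

Third, we determine the number of visits for each individual list of weights $w_1,\dots,w_p$, up to a factor $\log^2(2p)$ and an additive $p\log(2p)$ (Theorem 3).

**Notations.** All norms are Euclidean, and $[p]\triangleq\{1,\dots,p\}$. The symbols $C$ and $c$ denote positive absolute constants that may change between occurrences. Proofs are in the supplemental sections, whose indices begin with 'S'.

## 2 ALGORITHM

Algorithm 1 takes as input $K$, a target accuracy $\epsilon$, visit rates $N_1,\dots,N_p\ge N_0$, and dual stepsize factors $\kappa_i\in(0,1]$. Sampling can be switched on or off. Put

$$Q\triangleq\sum_{i=1}^pN_i,\qquad T\triangleq K\lceil 3Q/K\rceil,\qquad m\triangleq\frac{T\epsilon}{D^2},\qquad n_i\triangleq\frac{T}{N_i}\quad(0\le i\le p),$$

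$$r_i\triangleq\frac{D}{\sqrt{N_i}},\qquad \mu_i\triangleq\frac{mN_i}{Q},\qquad \beta_i\triangleq\frac{8n_i^2B_i^2}{\kappa_im},\qquad \omega_*\triangleq\frac{n_0}{p}.$$

There are $T$ primal steps. Step $t$ has weight $a_t\triangleq s_t-s_{t-1}$, where $s_0\triangleq0$ and

$$s_t\triangleq\min\Big\{\Big(\sqrt{s_{t-1}}+\frac1{2\sqrt T}\Big)^2,\ \ s_{t-1}+\frac{\omega_*+s_{t-1}}{3n_0}\Big\}.\tag{5}$$

Let $\omega_{i,t}\triangleq\min\{2n_i,\ \omega_*+s_t\}$. Split $[T]$ into consecutive blocks $I_1,\dots,I_K$ of equal length, and put $b_k\triangleq\sum_{t\in I_k}a_t$ and $\Sigma_k\triangleq b_1+\dots+b_k$. With $x_1,x_2,\dots$ denoting the primal iterates, define

$$J_{i,t}(y)\triangleq\sum_{j=1}^ta_jS_i(x_j,y)-\frac{\beta_i}{2}\|y-y_i^0\|^2.$$

To initialize, take any $x_0\in X$ and $y_i'\in Y_i$, and let $y_i^0$ maximize $S_i(x_0,y)-(B_iD/M_i)\|y-y_i'\|^2$. This costs at most two visits per term and ensures that

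$$S_i(u,y)-S_i(u,y_i^0)\le2w_iD,\qquad\forall\,u\in X,\ y\in Y_i.\tag{6}$$

---

**Algorithm 1** Primal-Dual Algorithm with Random and Triggered Visits

**Initialize:** $x=\widehat x^0=\overline x^0=x_0$. For each $i$, set $z_i=x_0$, $y_i=y_i^0$ and $\tau_i=-\infty$, and let $\lambda_i$ be the measure with mass $\omega_*$ at $y_i^0$.

**For** $k=1,\dots,K$:

1. Call the SFO at $\widetilde x^k:=(\Sigma_{k-1}\overline x^{k-1}+b_k\widehat x^{k-1})/\Sigma_k$ to obtain $v^k$.
2. **For** $t\in I_k$:
   - **While** some $i$ has $t-\tau_i>n_i$ or $\|x-z_i\|>r_i$, call Visit$(i,t-1)$.
   - Compute
   $$x_t:=\arg\min_u\ a_t\Big[g(u)+\Big\langle v^k+\sum_iA_i^Ty_i,u\Big\rangle+\frac m{b_k}\|u-\widehat x^{k-1}\|^2\Big]+\frac m2\|u-x\|^2.\tag{7}$$
   - Set $x:=x_t$, and add mass $a_t$ at $y_i$ to each $\lambda_i$.
   - If sampling is on, draw at most one index, choosing $i$ with probability $3/n_i$, and call Visit$(i,t)$.
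3. Set $\widehat x^k:=b_k^{-1}\sum_{t\in I_k}a_tx_t$ and $\overline x^k:=(\Sigma_{k-1}\overline x^{k-1}+b_k\widehat x^k)/\Sigma_k$.

**Output:** $\overline x\triangleq\overline x^K$ and the barycenters $\overline y_i$ of the measures $\lambda_i$.

**Procedure** Visit$(i,t)$:

$$z_i:=(mx+\mu_iz_i)/(m+\mu_i)\tag{8}$$

$$y^+:=\arg\max_y\ J_{i,t}(y)+\omega_{i,t}S_i(z_i,y)\tag{9}$$

$$x:=z_i-(\omega_{i,t}/m)A_i^T(y^+-y_i)\tag{10}$$

Move mass $\omega_{i,t}$ of $\lambda_i$ from $y_i$ to $y^+$. Set $y_i:=y^+$ and $\tau_i:=t$.

---

The sampling probabilities sum to $3Q/T\le1$. Step (9) takes one product with $A_i$ and one proximal step for $h_i^*$, which Moreau's identity converts into one for $h_i$. The product in (10) also updates $\sum_iA_i^Ty_i$. Step (7) is one proximal step for $g$, so there are $T\le3Q+K$ of these.

**Remark 1 (Idea and Sources).** Every visit, whether random or triggered, decreases a potential function. Sampling can therefore hurt only by *missing* terms whose dual variables are out of date. The triggers limit the harm of each miss, so a one-sided Chernoff bound applies. The averaging step (8) releases a fixed amount of potential at every visit triggered by distance, which limits the number of such visits.

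Several components have precedents. The correction (10) is the dual extrapolation of [4]. Dual averaging with geometrically growing initial weights appears in [6]. A separate primal proximal center for each dual block appears in [15]. The treatment of $f$ is that of [8], applied to block averages as in [13, 14].

## 3 CONVERGENCE ANALYSIS

**Preliminaries.** Let $\mathcal F_k$ be generated by everything that precedes the $k$th SFO call, and let $\xi^k\triangleq v^k-\nabla f(\widetilde x^k)$.

**Assumption 1.** *Almost surely, $\mathbb E[\xi^k\mid\mathcal F_k]=0$ and $\mathbb E[\exp(\|\xi^k\|^2/\sigma^2)\mid\mathcal F_k]\le e$.*

This is the classical light-tail condition. Assumptions (A1) and (A3) of [1] imply it, with $\sqrt2\sigma$ in place of $\sigma$.

**Main Results.** We first treat general inputs.

**Proposition 1.** *Let Assumption 1 hold, and let $\ell\ge1$ and $N_0\ge32\log(2p)$. Suppose that*

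$$\frac{LD^2}{K^2}+\sigma D\sqrt{\frac\ell K}\le\epsilon,\qquad\frac{WD}{pN_0}\le\epsilon,\qquad\sum_{i=1}^p\frac{w_i^2D^2}{\kappa_iN_i^2}\le\epsilon^2.\tag{11}$$

*Suppose also that one of the following holds.*

*(a) Sampling is off and $\sum_i\kappa_i\le1$.*

*(b) Sampling is on, $\ell\le Q$, and*

$$\min\Big\{\frac{w_iD}{\epsilon N_i^{3/2}},\ \frac{\kappa_i}{N_i}\Big\}\le\frac1\ell,\qquad\forall\,i\in[p].\tag{12}$$

*Then, with probability at least $1-e^{-\ell}$, Algorithm 1 makes at most $C_1Q$ visits and $G(\overline x,\overline y)\le C_1\epsilon$. Here $C_1\ge1$ is an absolute constant.*

The two entries of the minimum in (12) produce the two middle regimes of (4).

**Theorem 1.** *Let Assumption 1 hold, and let $K\ge1$, $\ell\ge1$ and $N\ge64C_1\log(2p)$. Choose*

$$N_0=\frac N{2C_1},\qquad\epsilon=\mathcal E(K,N_0,\ell),\qquad N_i=N_0\max\Big\{1,\frac{pw_i}W\Big\},\qquad\kappa_i=\frac{W^2D^2}{pN_0^2\epsilon^2}.$$

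*Switch sampling on exactly when $\epsilon<WD/N_0$, and abort any run that would exceed $pN$ visits. Then, with probability at least $1-e^{-\ell}$, Algorithm 1 finishes and*

$$G(\overline x,\overline y)\le C\,\mathcal E(K,N,\ell).$$

**Remark 2.** Unlike the method of [1], Algorithm 1 needs the budgets and $\delta$ in advance. We count oracle calls only. A direct implementation of the distance tests takes $O(pd)$ arithmetic operations each time $x$ changes. We leave open the optimal rate for $N=o(\log p)$.

## 4 LOWER BOUND

The next result applies to arbitrary randomized algorithms, with arbitrary query points and proximal parameters. The algorithm may know $g$ and all the $A_i$.

**Theorem 2.** *Fix $L,\sigma,D$ and $(B_i,M_i)_{i\in[p]}$, with $B_iM_i\ge w$ for all $i$. Let $K\ge1$, $N\ge1$ and $\ell\ge3$. For every algorithm that makes at most $K$ SFO calls and $pN$ visits, there is an instance, in sufficiently high dimension, on which its output $\overline x$ satisfies*

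$$P(\overline x)-\min P\ge c\Big[\frac{LD^2}{K^2}+\sigma D\sqrt{\frac\ell K}+\frac{pwD}N\,\Gamma(p,N,\ell)\Big]$$

*with probability greater than $e^{-\ell}$. The last term alone can be forced with $f\equiv0$, without any limit on SFO calls.*

Taking $w_i=w=W/p$ shows that Theorem 1 is optimal.

**Remark 3.** Our instances follow [2] in using chains of random orthonormal vectors and in dividing the queries into rounds. The deterministic adversary of [2] gives each link of the chain to the functions not queried in the current round. We instead give it in advance to $\nu$ random functions, subject to a limit on the load of each function. A round then misses the link with probability at least $2^{-\nu}$. The change of regime at $\ell\approx p$ occurs when functions start to hold more than one link.

## 5 EXTENSION TO UNEQUAL WEIGHTS

Theorem 1 is optimal given the total weight $W$. Uneven weights can make the problem much easier. Order the terms so that $\chi_i\triangleq w_iD/\epsilon$ is nonincreasing, and define

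$$U_{\rm r}\triangleq\Big(\sum_i\chi_i^{2/3}\Big)^{3/2},\qquad U_{\rm d}\triangleq\Big(\sum_i\chi_i^{1/2}\Big)^2,$$

$$U_\ell\triangleq\ell^{1/3}\Big(\sum_{i\le\ell}\chi_i^{1/2}\Big)^{4/3}+\ell^{2/3}\sum_{i>\ell}\chi_i^{2/3}.$$

Let $Q^*$ be the least number of visits with which some algorithm guarantees a gap of at most $\epsilon$, with probability at least $1-e^{-\ell}$, on all instances with the given parameters.

**Theorem 3.** *Let $\ell\ge3$ and $U\triangleq U_{\rm r}+\min\{U_{\rm d},U_\ell\}$. Then*

$$\frac{c\,U}{\log^2(2p)}-p\ \le\ Q^*\ \le\ C\big(U+p\log(2p)\big).$$

*Algorithm 1 attains the upper bound with $O\big(1+\sqrt{LD^2/\epsilon}+\sigma^2D^2\ell/\epsilon^2\big)$ SFO calls.*

# Supplemental Material

## S-1 PROOF OF PROPOSITION 1

We use throughout that $mD^2=T\epsilon$, that $\sum_i\mu_i=m$, and that

$$\omega_{i,t}^2B_i^2/\beta_i\le m/2.\tag{13}$$

### S-1.1 The Weights

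**Lemma S-1.** *The following hold.*

1. *$a_t\le1/2$ and $T/16\le s_T\le T/4$.*
2. *$b_k\le T/(2K)$ and $b_k^2/\Sigma_k\le T/K^2$.*
3. *$a_t\le\omega_{i,t}/(3n_i)$. Moreover, $s_t-s_\tau\le\omega_{i,\tau}/2$ whenever $0\le t-\tau\le n_i$.*
4. *Each $\lambda_i$ is a nonnegative measure, with mass $\omega_*+s_t$ after $t$ steps.*

*Proof.* By (5), $\sqrt{s_t}$ grows by at most $1/(2\sqrt T)$ per step. This gives $s_T\le T/4$ and $a_t\le1/2$. It also gives part 2, since $b_k^2/\Sigma_k\le4(\sqrt{\Sigma_k}-\sqrt{\Sigma_{k-1}})^2$.

A step that uses the second entry of (5) multiplies $\omega_*+s_t$ by at least $e^{1/(4n_0)}$. The number of such steps is therefore at most

$$4n_0\log\Big(1+\frac{pN_0}4\Big)\le\frac{4T}{N_0}\Big(\log(2p)+\log\frac{N_0}4\Big)\le4T\Big(\frac1{32}+\frac1{4e}\Big)\le\frac T2.$$

The remaining steps give $\sqrt{s_T}\ge\sqrt T/4$.

If the relevant $\omega$ equals $2n_i$, part 3 follows from $a_t\le1/2$. Otherwise it follows from the second entry of (5), using $n_i\le n_0$ and $e^{1/3}<3/2$.

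Finally, $\omega_{i,0}\le\omega_*$ and $\omega_{i,t}-\omega_{i,t-1}\le a_t$. By induction, the mass of $\lambda_i$ at the current $y_i$ is at least $\omega_{i,t}$ after $t$ steps. This proves part 4. ∎

### S-1.2 The Potential

Fix $u\in X$. At any moment when $t$ primal steps have been completed, define

$$R_i\triangleq\int S_i(u,y)\,d\lambda_i(y)-\omega_*S_i(u,y_i^0),$$

$$V\triangleq\frac m2\|x-u\|^2+\sum_i\Big[\frac{\mu_i}2\|z_i-u\|^2+2\max J_{i,t}-J_{i,t}(y_i)-R_i\Big].$$

Initially $V\le T\epsilon$. Concavity of $S_i(u,\cdot)$ and (6) give

$$R_i\le s_tS_i(u,\overline y_i)+2\omega_*w_iD,\tag{14}$$

where $\overline y_i$ is the current barycenter. Also, $\max J_{i,T}\ge s_Th_i(A_i\overline x)-\beta_iM_i^2/2$. By (11), we have $\sum_i\beta_iM_i^2/2\le4T\epsilon$ and $2\omega_*WD\le2T\epsilon$. Hence, at the end of the run,

$$V\ge s_T\sum_i\big[h_i(A_i\overline x)-S_i(u,\overline y_i)\big]-6T\epsilon.\tag{15}$$

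For step $t$, let $y_i$ be the dual vector used in (7), and let $y_{i,t}^\star$ maximize $J_{i,t}$. Define the affine function

$$d_{i,t}(\cdot)\triangleq S_i(\cdot,y_{i,t}^\star)-S_i(\cdot,y_i).$$

Let $\rho_t\triangleq\|x_t-x\|$, where $x$ is the center used in (7). For $t\in I_k$, put

$$F_t\triangleq a_t\Big\langle v^k+\frac{2m}{b_k}(x_t-\widehat x^{k-1}),\ x_t-u\Big\rangle.$$

**Lemma S-2 (Primal steps).** *Step $t$ increases $V$ by at most*

$$-a_t[g(x_t)-g(u)]-F_t-\frac m2\rho_t^2+2a_t\sum_id_{i,t}(x_t).$$

*Proof.* By the optimality condition of (7), the quantity $\frac m2\|x-u\|^2$ increases by at most

$$-a_t[g(x_t)-g(u)]-F_t-\frac m2\rho_t^2-a_t\sum_i[S_i(x_t,y_i)-S_i(u,y_i)].$$

The quantity $\max J_i$ increases by at most $a_tS_i(x_t,y^\star_{i,t})$. The quantities $J_i(y_i)$ and $R_i$ increase by exactly $a_tS_i(x_t,y_i)$ and $a_tS_i(u,y_i)$. Combining these changes proves the claim. ∎

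**Lemma S-3 (Visits).** *A visit to term $i$ decreases $V$ by at least $\mu_i\|x-z_i\|^2/4$, with $x$ and $z_i$ taken before the visit. If it is the random visit following step $t$, the decrease is also at least $\omega_{i,t}d_{i,t}(x_t)/2$.*

*Proof.* Drop the indices $i$ and $t$. Put $\theta\triangleq\mu/(m+\mu)$, so that (8) produces $z^+=x+\theta(z-x)$. Replacing both $x$ and $z$ by $z^+$ decreases $V$ by exactly $\frac{m\theta}2\|x-z\|^2$.

Let $\Phi\triangleq J+\omega S(z^+,\cdot)$ and $\Theta\triangleq\Phi(y^+)-\Phi(y)$. Strong concavity gives $\Theta\ge\frac\beta2\|y^+-y\|^2$. The rest of the visit changes $V$ by

$$-\omega\langle A(z^+-u),y^+-y\rangle+\frac{\omega^2}{2m}\|A^T(y^+-y)\|^2-[J(y^+)-J(y)]-\omega[S(u,y^+)-S(u,y)].$$

This equals $-\Theta+\frac{\omega^2}{2m}\|A^T(y^+-y)\|^2$, which is at most $-\Theta/2$ by (13). The total decrease is thus at least

$$\frac\Theta2+\frac{m\theta}2\|x-z\|^2.\tag{16}$$

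Since $m\theta\ge\mu/2$, the first claim follows.

At the random visit we have $x=x_t$. With $\Delta\triangleq\|y^\star-y\|$,

$$\Theta\ge\Phi(y^\star)-\Phi(y)\ge\frac\beta2\Delta^2+\omega d(x_t)-\omega B\Delta\theta\|x-z\|\ge\omega d(x_t)-\frac{m\theta^2}4\|x-z\|^2.$$

The last step uses Young's inequality and (13). Substituting into (16) proves the second claim. ∎

For fixed $t$, the potential is bounded below, by (14) and $S_i(u,\cdot)\le h_i(A_iu)$. Lemma S-3 therefore shows that each while loop terminates.

### S-1.3 The Cost of Outdated Dual Variables

Define

$$c_i\triangleq\min\{2w_ir_i,\ \kappa_i\epsilon/2\},\qquad \check d_{i,t}\triangleq\min\big\{\max\{d_{i,t}(x_t),0\},\ c_i\big\}.$$

**Lemma S-4.** *In every run,*

$$2\sum_ta_t\sum_id_{i,t}(x_t)\le2\sum_ta_t\sum_i\check d_{i,t}+\frac m2\sum_t\rho_t^2.$$

*Proof.* Fix $i$ and $t$, and drop the index $i$. Let $\tau$, $z$ and $y$ be the values in force at step $t$. The while loop ensures that $t-\tau\le n$, and that $\|x_j-z\|\le r+\rho_j$ for $\tau<j\le t$.

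Put $\omega\triangleq\omega_\tau$, $\alpha\triangleq s_t-s_\tau$ and $\Delta\triangleq\|y_t^\star-y\|$. Then $\alpha\le\omega/2$ by Lemma S-1, and $\Delta\le M$.

The point $y_t^\star$ maximizes $J_t$, and $y$ maximizes $J_\tau+\omega S(z,\cdot)$. Adding the two strong concavity inequalities gives

$$\beta\Delta^2\le\sum_{\tau<j\le t}a_jd_t(x_j)-\omega d_t(z)\le-(\omega-\alpha)d_t(z)+B\Delta\sum_{\tau<j\le t}a_j(r+\rho_j).$$

Let $\overline\rho\triangleq(2/\omega)\sum_{\tau<j\le t}a_j\rho_j$. Divide by $\omega-\alpha\in[\omega/2,\omega]$, and use $d_t(x_t)\le d_t(z)+B\Delta(r+\rho_t)$. This yields

$$d_t(x_t)\le\Big[2Br\Delta-\frac{\beta\Delta^2}{2\omega}\Big]+\Big[B(\rho_t+\overline\rho)\Delta-\frac{\beta\Delta^2}{2\omega}\Big].$$

The first bracket is at most $2wr$. It is also at most $2\omega B^2r^2/\beta\le\kappa\epsilon/2$. Hence it is at most $c_i$.

The second bracket is at most $\omega B^2(\rho_t^2+\overline\rho^2)/\beta$. The coefficients $2a_j/\omega$ sum to at most one, so $\omega\overline\rho^2\le\sum_{\tau<j\le t}\rho_j^2$. Therefore

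$$d_t(x_t)\le\check d_t+\frac{B^2}\beta\Big(2n\rho_t^2+\sum_{\tau<j\le t}\rho_j^2\Big).$$

Each $j$ occurs in the last sum for at most $n$ values of $t$. Multiply by $2a_t\le1$, and sum over $t$ and $i$. The coefficient of $\sum_t\rho_t^2$ is at most

$$\sum_i\frac{3n_iB_i^2}{\beta_i}\le\frac{3mQ}{8T}\le\frac m8.\qquad∎$$

Set $\zeta_t\triangleq\omega_{i,t}\check d_{i,t}/2$ if $i$ is drawn after step $t$, and $\zeta_t\triangleq0$ if no index is drawn. By Lemma S-3, the random visit decreases $V$ by at least $\zeta_t$. Define

$$\Xi\triangleq\sum_t\Big(2a_t\sum_i\check d_{i,t}-\zeta_t\Big),\qquad \ell'\triangleq\ell+2\le3\ell.$$

**Lemma S-5.** *With probability at least $1-e^{-\ell'}$, we have $\Xi\le6T\epsilon$.*

*Proof.* In case (a), every run satisfies $\Xi\le2s_T\sum_ic_i\le T\epsilon/4$.

In case (b), condition (12) gives $0\le\zeta_t\le\max_in_ic_i\le\overline\zeta\triangleq2T\epsilon/\ell$. Let $\mathbb E_t$ denote expectation given everything before the draw. By part 3 of Lemma S-1,

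$$2a_t\sum_i\check d_{i,t}\le\sum_i\frac{2\omega_{i,t}\check d_{i,t}}{3n_i}=\frac49\,\mathbb E_t\zeta_t.$$

Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\mathbb E_t\exp(-\zeta_t/\overline\zeta)\le\exp(-\mathbb E_t\zeta_t/(2\overline\zeta))$. Iterating gives $\mathbb E\exp(\Xi/\overline\zeta)\le1$. Markov's inequality then gives $\Xi\le\overline\zeta\ell'\le6T\epsilon$ with the stated probability. ∎

### S-1.4 The Smooth Term

We use the following consequence of [16, Theorem 2.1]. Let $\eta_k$ be martingale differences in a Euclidean space. Suppose that the conditional expectation of $\exp(\|\eta_k\|^2/\sigma_k^2)$ is at most $e$, for deterministic numbers $\sigma_k$. Then, for $\ell'\ge1$,

$$\Pr\Big\{\Big\|\sum_k\eta_k\Big\|>C\Big(\ell'\sum_k\sigma_k^2\Big)^{1/2}\Big\}\le e^{-\ell'}.\tag{17}$$

**Lemma S-6.** *With probability at least $1-3e^{-\ell'}$, simultaneously for all $u\in X$,*

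$$\sum_tF_t\ge s_T[f(\overline x)-f(u)]-CT\epsilon.$$

*Proof.* The expression $F_t/a_t$ is a convex function of $x_t$, and this function is the same throughout a block. Jensen's inequality gives

$$\sum_{t\in I_k}F_t\ge b_k\langle v^k,\widehat x^k-u\rangle+m\big(\|\widehat x^k-u\|^2-\|\widehat x^{k-1}-u\|^2+\|\widehat x^k-\widehat x^{k-1}\|^2\big).$$

We have $\overline x^k-\widetilde x^k=(b_k/\Sigma_k)(\widehat x^k-\widehat x^{k-1})$ and $Lb_k^2/\Sigma_k\le m$. Smoothness and convexity of $f$ therefore give

$$b_k\langle\nabla f(\widetilde x^k),\widehat x^k-u\rangle\ge\Sigma_kf(\overline x^k)-\Sigma_{k-1}f(\overline x^{k-1})-b_kf(u)-\frac m2\|\widehat x^k-\widehat x^{k-1}\|^2.$$

Apply Young's inequality to $b_k\langle\xi^k,\widehat x^k-\widehat x^{k-1}\rangle$ and sum over $k$. This proves the claimed inequality with $CT\epsilon$ replaced by

$$mD^2+\sum_k\frac{b_k^2\|\xi^k\|^2}{2m}+\sum_kb_k\langle\xi^k,x_0-\widehat x^{k-1}\rangle+D\Big\|\sum_kb_k\xi^k\Big\|.$$

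By Assumption 1 and Markov's inequality, $\sum_k\|\xi^k\|^2\le\sigma^2(K+\ell')$ except with probability $e^{-\ell'}$. The second term is then at most $CT\sigma^2D^2\ell/(K\epsilon)$. By (17), each of the last two terms is at most $CT\sigma D\sqrt{\ell/K}$ except with probability $e^{-\ell'}$. By (11), all of these bounds are at most $CT\epsilon$. ∎

### S-1.5 Completion of the Proof

Let $Z$ count the visits made in while loops with $\|x-z_i\|>r_i$. Each of them decreases $V$ by at least $\mu_ir_i^2/4=T\epsilon/(4Q)$. By Lemmas S-2 to S-4, the final potential is at most

$$T\epsilon-\sum_ta_t[g(x_t)-g(u)]-\sum_tF_t+\Xi-\frac{T\epsilon Z}{4Q}.$$

Combine this with (15), the convexity of $g$, and Lemmas S-5 and S-6. Neither $\Xi$ nor $Z$ depends on $u$, so we may take the supremum over $u\in X$. With probability at least $1-4e^{-\ell'}$,

$$s_T\,G(\overline x,\overline y)+\frac{T\epsilon Z}{4Q}\le CT\epsilon.$$

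Both terms on the left are nonnegative, and $s_T\ge T/16$. Hence $G(\overline x,\overline y)\le C\epsilon$ and $Z\le CQ$.

It remains to count the other visits. Initialization uses at most $2p\le Q$. Since $n_i\ge3$, the test $t-\tau_i>n_i$ causes at most $1+T/(n_i-1)\le2N_i$ visits to term $i$. In case (b), the number of random visits is binomial with mean $3Q$. It is therefore at most $6Q+\ell'\le9Q$, except with probability $e^{-\ell'}$. Finally, $5e^{-\ell'}\le e^{-\ell}$. ∎

## S-2 PROOF OF THEOREM 1

Put $\epsilon_0\triangleq WD/N_0$. Since $\epsilon\ge\epsilon_0/\sqrt p$, we have $\kappa_i=\epsilon_0^2/(p\epsilon^2)\le1$. Moreover, $pN_0\le Q\le2pN_0$ and $w_iD/N_i\le\epsilon_0/p$. Together with the definition of $\epsilon$, these facts give (11).

If $\epsilon\ge\epsilon_0$, then $\sum_i\kappa_i\le1$, and case (a) applies. Otherwise, by (4), at least one of the following holds:

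$$\frac{\ell}{p\sqrt{N_0}}\le\frac\epsilon{\epsilon_0}<1,\qquad\qquad\sqrt{\frac\ell{pN_0}}\le\frac\epsilon{\epsilon_0}<1.$$

The first implies $w_iD/(\epsilon N_i^{3/2})\le1/\ell$. The second implies $\kappa_i/N_i\le1/\ell$. Each implies $\ell\le pN_0\le Q$, so case (b) applies.

On the event of Proposition 1, there are at most $C_1Q\le pN$ visits, so the run is not aborted. Finally, $\mathcal E(K,N_0,\ell)\le(2C_1)^{3/2}\mathcal E(K,N,\ell)$. ∎

## S-3 PROOF OF THEOREM 2

It suffices to force each summand on a separate instance.

### S-3.1 Hidden Chains

Let $g$ be the indicator of the unit ball. A *chain* of length $H$ and height $b\le1$ consists of orthonormal vectors $e_1,\dots,e_H$ and the *links*

$$\psi_1(x)\triangleq\big(b-\langle e_1,x\rangle-\gamma\big)_+,\qquad\psi_t(x)\triangleq\big(\langle e_{t-1}-e_t,x\rangle-\gamma\big)_+\quad(2\le t\le H),$$

where $\gamma\triangleq b/(4H)$. By telescoping,

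$$|\langle e_H,x\rangle|<\gamma/2\quad\Longrightarrow\quad\sum_t\psi_t(x)\ge b/2.\tag{18}$$

We may use several chains. Their vectors together form a uniformly random orthonormal system in $\mathbb R^d$. Function $j$ *holds* a set $\mathcal L_j$ of links from one chain, and is defined by

$$\phi_j(x)\triangleq\max\Big\{\Big(\sum_{t\in\mathcal L_j}\psi_t(x)^2\Big)^{1/2},\ 3\|x\|-3\Big\}.$$

The sets $\mathcal L_j$ are independent of the vectors. The norm term handles unbounded queries, as in [17].

Each $\phi_j$ is nonnegative, convex and 3-Lipschitz. The first entry of the maximum is at most $1+2\|x\|$, so $\phi_j(x)=3\|x\|-3$ when $\|x\|>4$. We always take $b^{-2}$ to be the total number of vectors. Then $b$ times their sum lies in the unit ball, and every $\phi_j$ vanishes there.

In a *truncated run* of an algorithm, an initial segment of each chain is revealed. The segments grow according to a rule that depends only on the queries so far. A proximal query to $\phi_j$ is answered after deleting every link $\psi_t$ whose vector $e_t$ is hidden. Call the run *clean* if no function, when its query is answered, holds the first deleted link of its chain.

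**Lemma S-7.** *Fix the number of queries and vectors. Outside an event whose probability tends to zero as $d\to\infty$, uniformly over algorithms, the following hold. A feasible output of the truncated run has inner product less than $\gamma/2$ in absolute value with every hidden vector. If the truncated run is clean, it coincides with the true run.*

*Proof.* Condition on the random seed, the sets $\mathcal L_j$, and the vectors revealed so far. The truncated run up to this point does not depend on the hidden vectors. Each hidden vector is therefore uniform on the unit sphere of the orthogonal complement of the revealed ones. Apply Chebyshev's inequality and a union bound. With probability tending to one, a feasible output and all returned proximal points of norm at most 4 have inner product less than $\gamma/2$ in absolute value with every vector hidden at that time.

Consider a query in a clean run on this event. If the returned point has norm greater than 4, the true and truncated functions both equal $3\|x\|-3$ near it. Otherwise, every deleted link held by the queried function involves two hidden vectors, and so vanishes near that point. In both cases the two functions agree locally. By convexity, the returned point is also the true proximal point. ∎

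An infeasible output has infinite error, so we may assume that the output is feasible.

### S-3.2 The Nonsmooth Terms

Take $f\equiv0$ and $4p$ functions $\phi_j$. Let $A_ix\triangleq(x,x,x,x)$, and let $h_i$ be the separable sum of $\phi_{4i-3},\dots,\phi_{4i}$. Then $P=\sum_j\phi_j$ on the unit ball, and $\min P=0$. This instance has $D=2$, $B_i=2$ and $M_i=12$. Rescaling it to the prescribed parameters multiplies errors by $wD/48$.

The algorithm makes at most $4pN$ proximal queries to the functions $\phi_j$. Put $H\triangleq\lceil4N\rceil$. We must force an error of $cp\,\Gamma(p,N,\ell)/N$.

**The first summand of (4).** This is the construction of [2]. Use $2p$ chains, so that $b=(2pH)^{-1/2}$. In each chain, one function holds the odd links and another holds the even links. If a queried function holds the first deleted link, reveal that link's vector before answering. The run is then clean, and each query reveals at most one vector.

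At least $p$ chains end with their last vector hidden. By (18) and Lemma S-7, with probability tending to one,

$$P(\overline x)\ge p\cdot\frac b{2\sqrt H}=\frac{\sqrt p}{2\sqrt2\,H}.$$

**The second summand of (4).** If $\ell<H$, this summand is at most a constant times the first. Suppose that $\ell\ge H$, and put

$$\nu\triangleq\min\{p,\lfloor\ell/H\rfloor\},\qquad\Lambda\triangleq\lceil\nu H/p\rceil.$$

Use one chain, so that $b=H^{-1/2}$. For $t=1,\dots,H$ in turn, give link $t$ to $\nu$ functions. Draw them uniformly without replacement from those that hold fewer than $\Lambda$ earlier links. At most $\nu H/\Lambda\le p$ functions are excluded by their load. Every draw therefore has at least $2p$ candidates.

Divide the queries into $H$ rounds of at most $p$ queries each. In round $t$, the revealed vectors are $e_1,\dots,e_{t-1}$. The vector $e_H$ is never revealed.

In the truncated run, the queries of round $t$ depend only on the seed, the revealed vectors, and the holders of links $1,\dots,t-1$. Given these, each draw for link $t$ avoids all the functions queried in round $t$ with probability at least $1/2$. The run is thus clean with probability at least

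$$2^{-\nu H}\ge2^{-\ell}>e^{-\ell}.$$

Each function holds at most $\Lambda$ links, and each link has $\nu$ holders. Apply Cauchy–Schwarz, (18) and Lemma S-7. For large $d$, with probability greater than $e^{-\ell}$,

$$P(\overline x)\ge\frac\nu{\sqrt\Lambda}\sum_t\psi_t(\overline x)\ge\frac\nu{2\sqrt{\Lambda H}}\ge\frac1{2\sqrt2}\min\Big\{\frac\nu{\sqrt H},\ \frac{\sqrt{\nu p}}H\Big\}.$$

Since $\nu\ge\min\{p,\ell/(2H)\}$ and $N\le H\le5N$, the right-hand side is at least

$$c\,\frac pN\min\Big\{\frac\ell{p\sqrt N},\ \sqrt{\frac\ell{pN}},\ 1\Big\}.$$

In both constructions, averaging over the random instance yields a fixed instance on which the failure probability exceeds $e^{-\ell}$.

### S-3.3 The Smooth Term

These two bounds are classical. We include short proofs for our model, taking all $h_i\equiv0$.

For the term in $L$, use one chain of length $H=2K+1$, with the odd and even links held by $\phi_1$ and $\phi_2$. Let $f$ be the sum of their Moreau envelopes with parameter $1/(36H)$. Then $f$ has a $72H$-Lipschitz gradient, its minimum over the unit ball is zero, and $f\ge\phi_1+\phi_2-1/(4H)$. A gradient of $f$ costs two proximal queries. Under the revealing rule of the first construction, $e_H$ therefore stays hidden, and $f(\overline x)\ge1/(4H)$ with probability tending to one. Rescaling gives an error of $cLD^2/K^2$.

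For the term in $\sigma$, take $X=[-D/2,D/2]$ and $f(x)=\pm\theta x$, where $\theta\triangleq(\sigma/4)\sqrt{\ell/K}$. Let the noise be $\mathcal N(0,\sigma^2/4)$, which satisfies Assumption 1. The Kullback–Leibler divergence between the two transcripts is at most $8K\theta^2/\sigma^2=\ell/2$.

Any test between two distributions with divergence $\mathrm{KL}$ errs under one of them with probability at least $e^{-\mathrm{KL}}/4$ [18, Theorem 2.2]. For $\ell\ge3$, we have $e^{-\ell/2}/4>e^{-\ell}$. An output in the wrong half of $X$ has error at least $\theta D/2$. ∎

## S-4 PROOF OF THEOREM 3

**Upper bound.** It suffices to obtain a gap of $C_1\epsilon$, since replacing $\epsilon$ by $\epsilon/C_1$ changes $U$ by at most a constant factor. Take the least $K$ that satisfies the first condition in (11), and let

$$N_0\triangleq32\log(2p)+U_{\rm r}/p.$$

The second condition in (11) holds because $U_{\rm r}\ge\sum_i\chi_i$.

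Suppose first that $U_{\rm d}\le U_\ell$. Switch sampling off, and take

$$N_i=N_0+\sqrt{\chi_iU_{\rm d}},\qquad\kappa_i=\sqrt{\chi_i/U_{\rm d}}.$$

Then $\sum_i\kappa_i=1$ and $\sum_i\chi_i^2/(\kappa_iN_i^2)\le1$. Case (a) of Proposition 1 applies, with $Q=pN_0+U_{\rm d}$.

Suppose next that $U_\ell<U_{\rm d}$. Switch sampling on, and let $\Omega\triangleq\sum_{i\le\ell}\chi_i^{1/2}$. Take

$$N_i=N_0+\sqrt2\,\chi_i^{2/3}U_{\rm r}^{1/3}+\begin{cases}(2\ell\Omega)^{1/3}\chi_i^{1/2},&i\le\ell,\\(\ell\chi_i)^{2/3},&i>\ell.\end{cases}$$

Let $\kappa_i=\min\{1,N_i/\ell\}$ for $i\le\ell$, and $\kappa_i=1$ otherwise. Then (12) holds, and

$$\sum_i\frac{\chi_i^2}{\kappa_iN_i^2}\le\sum_i\frac{\chi_i^2}{N_i^2}+\sum_{i\le\ell}\frac{\ell\chi_i^2}{N_i^3}\le\frac12+\frac12.$$

If $\ell\le p$, then $\ell\le Q$. If $\ell>p$, then $U_\ell=\ell^{1/3}U_{\rm d}^{2/3}<U_{\rm d}$, which implies $\ell\le U_\ell\le Q$. Thus case (b) applies, with $Q\le C(U+p\log(2p))$.

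**Lower bound.** Let $q\triangleq Q^*+p$. For each $k\in[p]$, set $h_i\equiv0$ for $i>k$. Apply Theorem 2 to the first $k$ terms, with $w=w_k$ and $N=q/k$. This gives

$$\frac{k^2\chi_k}q\Big[\frac1{\sqrt k}+\min\Big\{\frac\ell{\sqrt{kq}},\ \sqrt{\frac\ell q},\ 1\Big\}\Big]\le C.\tag{19}$$

The first summand yields $\chi_k^{2/3}\le Cq^{2/3}/k$. Hence $U_{\rm r}\le Cq\log^{3/2}(2p)$.

If $\ell\ge q$, the minimum in (19) equals one. Then $\chi_k^{1/2}\le C\sqrt q/k$, and so $U_{\rm d}\le Cq\log^2(2p)$.

If $\ell<q$, the minimum equals its second entry for $k\le\ell$ and its first entry for $k>\ell$. Therefore

$$\chi_k^{1/2}\le\frac{Cq^{3/4}}{\ell^{1/4}k}\quad(k\le\ell),\qquad\qquad\chi_k^{2/3}\le\frac{Cq}{\ell^{2/3}k}\quad(k>\ell).$$

Summing over $k$ gives $U_\ell\le Cq\log^{4/3}(2p)$.

In both cases, $U\le C(Q^*+p)\log^2(2p)$. ∎
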